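# Subadditivity of Epistemic Uncertainty and the Limits of Distance Awareness in Bayesian Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The epistemic uncertainty of a Bayesian predictor is expected to be small near the training inputs and large far from them. Futami and Iwata [1] studied this property through the conditional mutual information between a test point and a training point, and related it to geometry in linear regression. This leaves open how far the property can hold in other models. We answer this question for Euclidean inputs.

Our main tool is a new inequality for arbitrary priors and likelihoods: the area under the learning curve, drawn against the logarithm of the sample size, is subadditive over independent input coordinates. It yields a product rule for sample complexity and a sharp law for learning-curve exponents. It also shows that, with $N$ training points in $\mathbb R^d$, no Bayesian model separates near from far test points by a constant margin unless the two distances differ by a factor of order $\sqrt{\min\{d,\log N\}}$. For unrestricted $N$, we determine up to universal constants the smallest uncertainty near the data that is compatible with any prescribed uncertainty away from it.

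## 1 Introduction

Epistemic uncertainty is used to detect distribution shift and to decide where to collect data. Both uses rely on a geometric property, often called **distance awareness** [3]: the uncertainty should be small when the test input is close to the training inputs, and large when it is far from all of them.

Xu and Raginsky [2] identified epistemic uncertainty under the log loss with a **conditional mutual information (CMI)**. Motivated by the geometric property, Futami and Iwata [1] decomposed the CMI and isolated the **sensitivity** between the test point and a training point. In linear regression, they bounded the sensitivity by a similarity of feature vectors. For general models, however, their sensitivity is an average that takes the same value for every training point, and no distance enters it.

The difficulty is that labels can be informative jointly without being informative individually. Distant training points may together determine a prediction about which each says nothing. Pairwise similarity therefore seems to give little control over a general model.

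In this paper, we show that it gives sharp control. Theorem 1 bounds the area under the learning curve by the sum of the areas obtained when the inputs vary in only one coordinate. Its proof expresses the curvature of the area through sensitivities. Theorem 2 and Corollary 2 deduce that sample complexities at most multiply across coordinates and that reciprocal learning exponents at most add.

We then turn to distance awareness. A model that learns from nearby points is forced to learn from distant points as well. Theorem 3 quantifies this, even when the nearby labels are noisy and numerous. Theorem 4 gives the trade-off across distance scales, together with models that attain it. For example, for fixed $0<\beta<1$, uncertainty can follow the $\beta$-th power of the distance to the data only up to a factor of order $\min\{d,\log N\}^{\beta/2}$, and this factor is achievable. Since the label space is arbitrary, the results also apply to tasks in meta-learning.

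## 2 Preliminaries

All spaces are standard Borel, and information is measured in nats. We write $H_m=\sum_{n\le m}1/n$ and let $h$ be the binary entropy in bits.

### 2.1 Bayesian Learning

A model consists of a prior $p(W)$ and a likelihood $p(Y|x,W)$. For a finite list $S$ of inputs, $Y_S$ contains one label for each entry. All labels are conditionally independent given $W$. The **epistemic uncertainty** at $x$ is
$$U(x|S):=I(W;Y_x|Y_S).$$
By the chain rule,
$$U(x|S)=U(x|S,z)+I(Y_x;Y_z|Y_S).\tag{1}$$
The last term is the sensitivity of [1] at fixed inputs. In particular, $U(x|S)$ is nonincreasing in $S$. Inserting a label at $y$ also gives
$$U(x|z)\le U(x|y)+U(y|z).\tag{2}$$

Our inequalities use only the following structure.

**Definition 1.** An *information function* is a measurable real function $F$ of finite unordered lists, with $F(\emptyset)=0$, such that $U(x|S):=F(S,x)-F(S)$ is nonnegative and nonincreasing in $S$.

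The main example is $F(S)=I(W;Y_S)$, when this is finite. We write $U(S'|S)=F(S,S')-F(S)$, which is again nonnegative and nonincreasing in $S$. For a random list $\Pi$, the map $S\mapsto\mathbb E\,U(S|\Pi)$ is an information function. We call it $F$ *conditioned on* $\Pi$.

Let $X,X_1,X_2,\dots$ be i.i.d. from $\mu$ and independent of $W$. The **learning curve** and its **area** are
$$u_N(\mu):=\mathbb E\,U(X|X_1,\dots,X_N),\qquad \mathcal A(\mu):=\sum_{N\ge1}\frac{u_N(\mu)}N .$$
In a Bayesian model, $u_N=I(W;Y|X,Z^N)$ is the minimum excess risk of [2], where $Z^N$ is the training set. The averaged sensitivity of [1] is $u_{N-1}-u_N$.

### 2.2 Distance Awareness

For inputs in $\mathbb R^d$, let $\rho(x,S)$ be the Euclidean distance from $x$ to a nonempty finite set $S$.

**Definition 2.** For $2\le N\le\infty$, $m\ge1$, and $r,R>0$, set
$$v_N(R):=\inf\{U(x|S):\ 1\le|S|\le N,\ \rho(x,S)\ge R\},$$
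$$w_m(r):=\sup\{U(x|S):\ S\text{ has at least }m\text{ points within distance }r\text{ of }x\}.$$
We write $w=w_1$ and $\kappa:=\sqrt{\min\{d,\log_2N\}}$.

Thus $v_N$ is the uncertainty guaranteed far from the data, and $w_m$ is the uncertainty that can remain near it. A threshold on $U$ separates the two situations when $w_m(r)<v_N(R)$. Subdividing a segment and using Eq. (2) gives
$$v_N(R)\le w(R)\le\lceil R/r\rceil\,w(r).\tag{3}$$
This elementary bound does not involve the dimension.

## 3 Subadditivity of CMI

In this section, $F$ is any information function, $\mu=\mu^1\otimes\dots\otimes\mu^d$ is a product distribution on arbitrary spaces, and $u_0(\mu)<\infty$. Proofs not given in the text are in the appendices.

### 3.1 Area under the Learning Curve

Let $u_N^{(i)}$ be the learning curve *along coordinate $i$*. It is the expected uncertainty at $X\sim\mu$ when each of the $N$ training inputs is obtained from $X$ by independently resampling coordinate $i$. Our first main result compares these one-dimensional problems with the full problem.

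**Theorem 1.** We have
$$\sum_{N\ge1}\frac{u_N}N\ \le\ \sum_{i=1}^d\sum_{N\ge1}\frac{u^{(i)}_N}N .\tag{4}$$

The constant is optimal. If $\mu$ is discrete and each input has its own independent fair bit as its label, both sides equal $\ln2$ times the entropy of $\mu$.

Unlike entropy, $\mathcal A$ is not concave in $\mu$. To see this, let $W$ be a uniform $2\times2$ matrix over $\mathbb F_q$. Let one input distribution reveal $a^\top W$ and another reveal $Wb$, for uniform vectors $a,b$. In units of $\ln q$, as $q\to\infty$, each has $(u_1,u_2,u_3,\dots)=(2,0,0,\dots)$ and area $2$. Their equal mixture has the curve $(3/2,1/2,0,\dots)$ and area $7/4$. Our proof replaces concavity by a one-sided bound on the curvature of $\mathcal A$.

On the hypercube, Theorem 1 bounds the learning curve using pairs of inputs only.

**Corollary 1.** Let $F$ be a nondecreasing submodular function on subsets of $\{0,1\}^d$ with $F(\emptyset)=0$, such as the information function of a noiseless model. Let $X$ be uniform, and let $X^{\oplus i}$ be $X$ with bit $i$ flipped. Then
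$$\sum_{N\ge1}\frac{u_N}N\le\ln2\sum_{i=1}^d\mathbb E\,U(X|X^{\oplus i}).$$

This follows because $u_N^{(i)}=2^{-N}\mathbb E\,U(X|X^{\oplus i})$. For $F(S)=\mathbf 1\{S\cap E\neq\emptyset\}$, it becomes the edge-isoperimetric inequality $|\partial E|\ge|E|\log_2(2^d/|E|)$ [7].

Suppose, for example, that one adjacent training point leaves uncertainty at most $\varepsilon$. Since $H_Nu_N\le\mathcal A$, any $N\ge2^{d/100}$ random training points leave expected uncertainty at most $100\varepsilon$. At this sample size and for large $d$, the nearest training point typically differs from the test input in more than $0.4d$ bits. Eq. (2) would give only $O(d\varepsilon)$.

### 3.2 Sample Complexity

For $\varepsilon>0$, define
$$n_i(\varepsilon):=\exp\Big(\sum_{n\ge1}\frac1n\min\{1,u^{(i)}_n/\varepsilon\}\Big),\qquad n(\varepsilon):=\prod_{i=1}^dn_i(\varepsilon).$$
The number $n_i(\varepsilon)$ is a smoothed sample complexity along coordinate $i$. If $u_n^{(i)}\le\varepsilon(n_*/n)^{\alpha_i}$ for some $n_*\ge1$, comparison with an integral gives
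$$n_i(\varepsilon)\le e^{1+1/\alpha_i}n_*.\tag{5}$$

**Theorem 2.** For all integers $N,j\ge0$,
$$u_{N+j}\le\max\big\{\varepsilon,\ e^{1-j/(3n(\varepsilon))}\,u_N\big\}.$$

Hence, for $\varepsilon<u_0$, any $N\ge3n(\varepsilon)\ln(eu_0/\varepsilon)$ samples reduce the uncertainty to $\varepsilon$. The same accuracy $\varepsilon$ appears in the one-dimensional problems and in the full problem, so errors do not accumulate over coordinates.

### 3.3 Asymptotic Behavior

**Corollary 2.** Suppose that $u_0\le B$ and $u_n^{(i)}\le Bn^{-\alpha_i}$ for all $i$ and $n\ge1$, where $\alpha_i>0$. Then
$$u_N\le CBN^{-\alpha},\qquad\frac1\alpha=\sum_{i=1}^d\frac1{\alpha_i}.$$
The constant $C$ depends only on the exponents, and $C=250$ suffices in every dimension if all $\alpha_i\le1$. For every choice of exponents, $\alpha$ cannot be increased.

Exponents of this form are familiar from anisotropic smoothness classes. Here no smoothness, parametric form, or noise model is assumed.

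## 4 Characterization of Distance Awareness

We now consider arbitrary Bayesian models on $\mathbb R^d$. No finiteness assumption is needed.

### 4.1 Resolution Limit

**Theorem 3.** Let $k,\ell,m$ be positive integers with $k\ell\le\kappa^2$, and let $0<\delta\le1/2$. Every model satisfies
$$w_m(r)+\frac{H_{m-1}}{\ell\ln2}\,w(r)\ \ge\ (1-h(\delta))\,v_N\big(r\sqrt{\delta k}\big).$$

With $m=\ell=1$, this gives $w(r)\ge(1-o(1))v_N(R)$ whenever $R\ge r$ and $R/r=o(\kappa)$. Some test point within distance $r$ of the data is therefore almost as uncertain as some test point at distance at least $R$ from its data.

Label noise does not explain this effect. Consider classification with a fixed number of classes, so that $w$ and $v_N$ are bounded. For $R\ge r$,
$$\eta:=\frac{(R/r)^2\ln(2m)}{\kappa^2}\to0\quad\Longrightarrow\quad w_m(r)\ge v_N(R)-o(1).$$
To see this, take $\delta=\sqrt\eta$, $k=\lceil R^2/(\delta r^2)\rceil$, and $\ell=\lfloor\kappa^2/k\rfloor$. At a fixed ratio $R/r$, even $m=e^{o(\kappa^2)}$ nearby labels do not create a margin.

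### 4.2 Attainable Uncertainty Profiles

Uncertainty demanded at different distances has a cumulative cost near the data. The next theorem determines that cost.

**Theorem 4.** Let $d\ge1$ and $2\le N\le\infty$.

(a) Every model satisfies, for all $r>0$,
$$w(r)\ \ge\ 2^{-13}\int_1^{2^{\sqrt N}}v_N(\kappa rt)\,\frac{dt}{t^2}.$$

(b) Let $v:[0,\infty)\to[0,\infty)$ be nondecreasing and right-continuous, with $v(0)=0$. There is a model such that, for all $x$ and $1\le|S|\le N$,
$$v(\rho(x,S))\ \le\ U(x|S)\ \le\ 14\int_1^\infty v\big(\kappa\rho(x,S)\,t\big)\,\frac{dt}{t^2}.$$

For $N=\infty$, the two parts match up to a universal constant for every profile and dimension. For finite $N$, they differ in addition by the contribution of distances beyond $2^{\sqrt N}\kappa r$.

Taking $v(s)=\mathbf 1\{s\ge R\}$ in (b) gives $v_N(R)\ge1$ and $w(r)\le14\kappa r/R$. Together with Theorem 3, this shows that the critical ratio $R/r$ has order exactly $\kappa$.

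**Corollary 3.** Let $0<\beta<1$ and $N\ge(1-\beta)^{-2}$. Consider the constants $C$ for which some model satisfies
$$\rho(x,S)^\beta\le U(x|S)\le C\rho(x,S)^\beta\qquad\text{for all }x\text{ and }1\le|S|\le N.$$
Their infimum is, up to universal constant factors,
$$\frac{\min\{d,\log_2N\}^{\beta/2}}{1-\beta}.$$
For $\beta\ge1$ and $N=\infty$, no model has $U(x|S)$ within constant factors of $\min\{\rho(x,S)^\beta,1\}$, even when $d=1$.

The first claim follows by evaluating the two integrals, since truncation removes at most half of $\int_1^\infty t^{\beta-2}dt$. For the second, part (a) forces $w(r)/r^\beta\to\infty$ as $r\to0$.

## 5 Subadditivity of CMI in Meta-learning

Consider the hierarchical model of [4, 1], with hyperparameter $\Gamma$, $M$ training tasks, and $N$ observations per task. Give each task an observed descriptor, drawn i.i.d. from a product distribution independently of $\Gamma$. The task parameter may depend on both $\Gamma$ and the descriptor. All information quantities below are conditioned on the descriptors.

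Regard a descriptor as an input, the task's entire dataset as its label, and $\Gamma$ as the parameter. The learning curve is then $u_M=I(\Gamma;Z^N|Z^{NM})$, where $Z^N$ belongs to the test task and $Z^{NM}$ to the training tasks. Its decrements are the task sensitivities of [1].

**Corollary 4.** If this model satisfies the assumptions of Corollary 2 with all $\alpha_i\le1$, then the minimum excess meta-risk satisfies
$$I(W;Y|X,Z^N,Z^{NM})\le\frac{I(W;Z^N|\Gamma)}N+\frac{250B}{NM^{\alpha}} .$$

Indeed, monotonicity and the chain rule bound the left side by $I(W;Z^N|Z^{NM})/N=(I(W;Z^N|\Gamma)+u_M)/N$. Thus transfer between tasks that differ in one attribute guarantees transfer between independently drawn tasks.

## 6 Related Work

The uncertainty measure is from [2]. The sensitivity and the question studied here are from [1]. Liu et al. [3] proposed distance awareness as a design principle for neural networks. Definition 2 is a two-sided, worst-case version of that principle for the CMI.

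The closest geometric results concern random partitions. Charikar et al. [10] found the factor $\sqrt d$ for partitions of Euclidean space into sets of bounded diameter. Lower bounds for locality-sensitive hashing [12] also rely on expansion properties of sets. Those arguments apply when information is shared through membership in a common cell, whereas Theorems 3 and 4(a) allow arbitrary dependence among labels. The construction in Theorem 4(b) adapts the random balls of [10] and their combination with random projection in [11]. Volume-respecting embeddings [13] bound the distance to a linear span below by the distance to a set, and can be read as constructions of distance-aware Gaussian posterior variances.

Holzman, Moran and Shlimovich [9] characterized uniform laws of large numbers under product-like distributions by the VC dimension along axis-parallel lines. Section 3 shares the idea of passing from lines to the product. It compares the actual learning curves of each prior and needs no combinatorial dimension bound.

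In Han-type inequalities for submodular functions [8], the ground set consists of the coordinates. In Theorem 1 it consists of the points of the product space, which is why the result is isoperimetric. Isoperimetry for linear subspaces has been studied in the setting of group actions [14].

The formula expressing the Hessian of Poissonized mutual information through pairwise conditional mutual informations appears in Kireeva and Mourrat [5], who showed that this Hessian need not be negative semidefinite. See also [6]. The operator in Appendix A is the Wright–Fisher generator, and Lemma 2 expresses the classical quasi-stationarity of the uniform distribution [15]. The summation over scales in Appendix D is modeled on the truncation method for Sobolev inequalities [16].

## 7 Conclusion

We proved that the area under a Bayesian learning curve is subadditive over independent input coordinates. This gave a product rule for sample complexity, a sharp law for learning exponents, and the limits of distance awareness in Euclidean space.

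These limits are worst-case over input configurations, so data confined to a low-dimensional set may avoid them. The attaining models are noiseless and have large label spaces. It remains open to treat general metric spaces and to remove the truncation in Theorem 4(a) for finite $N$.

## A Proof of Theorem 1

### A.1 Curvature of the Area

For a finite measure $\nu$, let $\Pi_\nu$ be a Poisson process with intensity $\nu$, and write $g[\nu]:=\mathbb E\,g(\Pi_\nu)$. If $g$ is nonincreasing, then $g[\nu]$ is nonincreasing in $\nu$.

For $T>0$, define the truncated area
$$\mathcal A_T(\mu):=\int_0^T\big(F[s\mu]-(1-e^{-s})u_0(\mu)\big)\frac{ds}{s^2}.\tag{6}$$
Since $F[s\mu]=\sum_{N\ge0}u_N\Pr(\mathrm{Poi}(s)>N)$, we have
$$\mathcal A_T=\sum_{N\ge1}c_N(T)u_N,\qquad c_N(T):=\int_0^T\Pr(\mathrm{Poi}(s)>N)\frac{ds}{s^2}.$$
Integration by parts gives $c_N(\infty)=\int_0^\infty e^{-s}s^{N-1}ds/N!=1/N$. Therefore
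$$\max\{0,\,1/N-1/T\}\le c_N(T)\le1/N,\tag{7}$$
and $\mathcal A_T\uparrow\mathcal A$ as $T\to\infty$. Also, $F[s\mu]\le su_0$ gives $\mathcal A_T\le Tu_0/2$.

Fix distributions $\nu_1,\dots,\nu_t$ with $u_0(\nu_a)<\infty$. Write $\nu_\lambda=\sum_a\lambda_a\nu_a$ and $f(\lambda)=F[\nu_\lambda]$. The expectation of $F$, given the number of draws from each $\nu_a$, grows at most linearly in these numbers. Hence $f$ extends to an entire function. Differentiating the Poisson weights shows that $\partial_a$ takes the expected increment from one additional draw from $\nu_a$. In particular,
$$\partial_af(\lambda)=\int\mathbb E\,U(x|\Pi_{\nu_\lambda})\,\nu_a(dx).$$
By Eq. (1), $-\partial_a\partial_bf$ is an averaged sensitivity.

For a probability vector $p$, put $G(p)=\mathcal A_T(\nu_p)$. The integrand in Eq. (6) is $(f(sp)-(1-e^{-s})\,p\cdot\nabla f(0))/s^2$, which is entire in $(s,p)$. This extends $G$ to an entire function with
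$$\partial_a\partial_bG(p)=\int_0^T(\partial_a\partial_bf)(sp)\,ds.\tag{8}$$
Define the operator $\mathcal L:=\sum_{a,b}p_a(\mathbf 1_{a=b}-p_b)\,\partial_a\partial_b$.

**Lemma 1.** Let $D_1,\dots,D_t$ be finite, nonnegative, nonincreasing measurable functions of lists. Suppose that $\int U(x|S)\,\nu_a(dx)+D_a(S)$ does not depend on $a$. Then, for every probability vector $p$,
$$-\mathcal LG(p)\le\sum_ap_a\big(D_a(\emptyset)-D_a[T\nu_p]\big).$$

*Proof.* Put $d_a(\lambda)=D_a[\nu_\lambda]$. This function is smooth, and its first partial derivatives are nonpositive for $\lambda\ge0$. By assumption, $\partial_af=\Phi-d_a$ for a function $\Phi$ that does not depend on $a$. Since $\sum_ap_a(\mathbf 1_{a=b}-p_b)=0$ for each $b$, the terms containing $\Phi$ cancel. Evaluating all derivatives at $sp$, we obtain
$$-\sum_{a,b}p_a(\mathbf 1_{a=b}-p_b)\partial_b\partial_af=\sum_ap_a\partial_ad_a-\sum_{a,b}p_ap_b\partial_bd_a\le-\frac d{ds}\sum_ap_ad_a(sp).$$
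Integrate over $s\in[0,T]$ and use Eq. (8). ∎

**Lemma 2.** Let $t\ge2$. Let $P$ be uniform on the probability simplex in $\mathbb R^t$, and let $P^{(a)}$ be uniform on its face $\{p_a=0\}$. Every entire function $G$ satisfies
$$-\mathbb E\,\mathcal LG(P)=t(t-1)\Big(\mathbb E\,G(P)-\frac1t\sum_a\mathbb E\,G(P^{(a)})\Big).$$

*Proof.* The Taylor series of $G$ and of its derivatives converge uniformly on the simplex. It thus suffices to take $G(p)=\prod_ap_a^{k_a}$. Let $n=\sum_ak_a$, and let $z$ be the number of zero exponents. The Dirichlet integral gives
$$\mathbb E\,G(P)=\sigma:=\frac{(t-1)!\prod_ak_a!}{(n+t-1)!},\qquad\mathbb E\,G(P^{(a)})=\mathbf 1_{k_a=0}\,\frac{n+t-1}{t-1}\,\sigma.$$
We have $\mathcal LG=\sum_ak_a(k_a-1)G/p_a-n(n-1)G$. For $k_a\ge1$, the same integral gives $\mathbb E[G(P)/P_a]=\sigma(n+t-1)/k_a$. Hence
$$\mathbb E\,\mathcal LG(P)=\sigma\big[(n+t-1)(n-t+z)-n(n-1)\big]=\sigma\big[z(n+t-1)-t(t-1)\big].$$
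This is the claimed identity. ∎

### A.2 Removing One Coordinate

Write $\mu=\mu^1\otimes\mu'$. Draw $A_1,A_2,\dots$ i.i.d. from $\mu^1$, and set $\nu_a=\delta_{A_a}\otimes\mu'$. With $P$ independent and uniform on the simplex in $\mathbb R^t$, define
$$g_t:=\mathbb E\,\mathcal A_T\Big(\sum_{a\le t}P_a\nu_a\Big)\le Tu_0/2 .$$

Fix $A_1,\dots,A_t$. Draw one $X'\sim\mu'$, put $X_a=(A_a,X')$, and set
$$D_a(S):=\mathbb E_{X'}\big[F(S,X_1,\dots,X_t)-F(S,X_a)\big].$$
These functions are nonnegative, nonincreasing, and finite for almost all $A_1,\dots,A_t$. They satisfy the hypothesis of Lemma 1, with common value $\mathbb E_{X'}U(X_1,\dots,X_t|S)$. The points $X_a$ are i.i.d. along the first coordinate. Averaging over $A_1,\dots,A_t$ and using the chain rule therefore gives
$$\mathbb E\,D_a(\emptyset)=\sum_{N=1}^{t-1}u_N^{(1)}.$$
After the same averaging, each face in Lemma 2 contributes $g_{t-1}$. The two lemmas yield
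$$g_t-g_{t-1}\le\frac1{t(t-1)}\sum_{N=1}^{t-1}u_N^{(1)}.$$
Since $\sum_{t>N}\frac1{t(t-1)}=\frac1N$, it follows that, for all $t$,
$$g_t\le\mathbb E\,\mathcal A(\delta_{A_1}\otimes\mu')+\sum_{N\ge1}\frac{u_N^{(1)}}N.\tag{9}$$

To draw $N+1$ inputs from $\sum_aP_a\nu_a$, first draw their indices from $P$. Two given indices coincide with probability $2/(t+1)$. Conditional on all indices being distinct, and after averaging over the $A_a$, the inputs are i.i.d. from $\mu$. Since $U\ge0$,
$$\liminf_{t\to\infty}\mathbb E\,u_N\Big(\sum_{a\le t}P_a\nu_a\Big)\ge u_N(\mu).$$
Fatou's lemma gives $\liminf_tg_t\ge\mathcal A_T(\mu)$. Letting $t\to\infty$ and then $T\to\infty$, we may replace the left side of Eq. (9) by $\mathcal A(\mu)$. Induction on $d$, applied to each slice $\delta_{A_1}\otimes\mu'$, proves Eq. (4). ∎

## B Proofs of Theorem 2 and Corollary 2

*Proof of Theorem 2.* We may assume that $\Lambda:=\ln n(\varepsilon)$ is finite. Condition $F$ on $k$ i.i.d. inputs from $\mu$. The new learning curve is $n\mapsto u_{k+n}$. By monotonicity, the new curve along coordinate $i$ is at most $\min\{u_k,u_n^{(i)}\}$. Theorem 1 therefore gives
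$$\sum_{n\ge1}\frac{u_{k+n}}n\le\Lambda u_k\qquad\text{whenever }u_k\ge\varepsilon.\tag{10}$$

Let $L=N+j$ and suppose that $u_L>\varepsilon$. Put $y_m=u_{L-m}/u_L\ge1$ for $0\le m\le L$. Let $J=\lfloor e^{\Lambda+1}\rfloor$, so that $J\le3n(\varepsilon)$ and $H_J\ge\ln(J+1)>\Lambda+1$.

We show by induction that $y_m\ge e^{m/J-1}$. This is clear for $m\le J$. For $m>J$, Eq. (10) and $e^{-n/J}\ge1-n/J$ give
$$\Lambda y_m\ge\sum_{n=1}^J\frac{y_{m-n}}n\ge e^{m/J-1}(H_J-1)>\Lambda e^{m/J-1}.$$
This forces $\Lambda>0$ and completes the induction. Taking $m=j$ proves the theorem. ∎

*Proof of Corollary 2.* Set $\varepsilon_k=Be^{-k}$. By Eq. (5), $n(\varepsilon_k)\le e^{d+(k+1)/\alpha}$. By Theorem 2, at most $\lceil6n(\varepsilon_k)\rceil\le7n(\varepsilon_k)$ further samples take the curve from at most $\varepsilon_{k-1}$ to at most $\varepsilon_k$. Summing a geometric series shows that $u_N\le\varepsilon_k$ whenever
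$$N\ge c\,e^{d+(k+1)/\alpha},\qquad c:=7/(1-e^{-1/\alpha}).$$
Let $k\ge0$ be the least integer with $N<c\,e^{d+(k+2)/\alpha}$. Then
$$u_N\le Be^{-k}\le e^2(ce^d)^\alpha BN^{-\alpha}.$$
If all $\alpha_i\le1$, then $d\alpha\le1$ and $c\le12$, so the constant is at most $12e^3<250$.

For sharpness, take uniform inputs on $[0,1]^d$. For each $k\ge0$, form a grid with $m_{k,i}=\lceil2^{k/\alpha_i}\rceil$ equal intervals along coordinate $i$. Attach an independent variable of entropy $2^{-k}$ to each cell. The label at $x$ lists the variables of all cells containing $x$. Then
$$u_n^{(i)}=\sum_k2^{-k}(1-m_{k,i}^{-1})^n=O(n^{-\alpha_i}),\qquad u_N=\sum_k2^{-k}\Big(1-\prod_im_{k,i}^{-1}\Big)^N=\Omega(N^{-\alpha}).$$
The last bound comes from the term $k=\lceil\alpha\log_2N\rceil$. ∎

## C Proof of Theorem 3

We begin with a reduction that is also used in Appendix D. We may assume $w(r)<\infty$, so that $U(x|z)<\infty$ for all $x,z$ by Eq. (3). Given a finite set $V\subset\mathbb R^d$, choose a point $z_\infty$ whose distance from $V$ exceeds every distance considered in the proof. For a list $S$ in $V$, let $\bar S$ be its set of distinct entries. Then
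$$F^*(S):=I(W;Y_{\bar S}|Y_{z_\infty})$$
is an information function on $V$, with
$$U^*(x|S)=\mathbf 1\{x\notin S\}\,U(x|\bar S,z_\infty).\tag{11}$$

Now take $V=\{0,r/\sqrt\ell\}^{k\ell}$, placed in the first $k\ell$ coordinates, with the uniform distribution. Put $R=r\sqrt{\delta k}$. Points at distance less than $R$ differ in fewer than $\delta k\ell$ coordinates. By the binomial tail bound, the fraction $b$ of $V$ at distance less than $R$ from a given point satisfies $0<b\le2^{-k\ell(1-h(\delta))}$.

If $x\notin S$, then $\bar S\cup\{z_\infty\}$ has at most $2^{k\ell}\le N$ points. The learning curve of $F^*$ thus satisfies $u_n\ge(1-b)^nv_N(R)$, and
$$\mathcal A\ge v_N(R)\ln(1/b)\ge k\ell\ln2\,(1-h(\delta))\,v_N(R).\tag{12}$$

Next, regard $V$ as a product of $k$ blocks of $\ell$ coordinates. Along one block, the inputs $X_1,X_2,\dots$ are i.i.d. uniform on a set of $2^\ell$ points of diameter $r$. Let $E_{n,j}$ be the event that $X_1,\dots,X_n$ take exactly $j$ distinct values and $X_{n+1}$ takes a new one. By Eq. (11),
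$$u_n^{(i)}\le w_m(r)(1-2^{-\ell})^n+w(r)\sum_{j=1}^{m-1}\Pr(E_{n,j}).$$
For fixed $j$, the events $E_{n,j}$ are disjoint and require $n\ge j$. Hence $\sum_n\Pr(E_{n,j})/n\le1/j$, which gives
$$\sum_n\frac{u_n^{(i)}}n\le w_m(r)\,\ell\ln2+w(r)H_{m-1}.$$
Combine this with Eq. (12) by Theorem 1, and divide by $k\ell\ln2$. ∎

## D Proof of Theorem 4

### D.1 Lower Bound

We first specialize Lemma 1 to two distributions $\nu_0,\nu_1$. Let $\xi$ be a measure that dominates both $T\nu_0$ and $T\nu_1$, and put $\gamma_a=D_a(\emptyset)-D_a[\xi]$. For $g(\tau)=G(1-\tau,\tau)$, we have $\mathcal LG=\tau(1-\tau)g''$. Hence $-g''\le\gamma_0/\tau+\gamma_1/(1-\tau)$. Integrating against $\frac12\min\{\tau,1-\tau\}$ gives
$$\mathcal A_T\Big(\frac{\nu_0+\nu_1}2\Big)-\frac{\mathcal A_T(\nu_0)+\mathcal A_T(\nu_1)}2\le\frac{\ln2}2(\gamma_0+\gamma_1).\tag{13}$$

**Lemma 3.** Let $1\le q\le d$ and $K\ge9$ be integers with $N\ge K4^{q+2}$. Then
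$$\int_1^{2^{K-8}}v_N(\sqrt q\,rt)\frac{dt}{t^2}\le2^{11}w(r).$$

*Proof.* Rescale so that $r=1$. Apply the reduction of Appendix C to $V=\{0,\dots,2^K-1\}^q$. Let $Q_j(x)$ be the dyadic cube of side $2^j$ containing $x$, and let $\mu_P$ be the uniform distribution on a box $P$.

*Step 1: background data.* Put $T=2^{q+1}$. For $0\le k\le K$, define the measure
$$b_k(x):=2^qT\sum_{j=k+1}^K\mu_{Q_j(x)}.$$
For an ordered pair $(x,y)$ of grid neighbors, let $\Delta_{xy}(S)=U^*(x|S,y)$. This function is nonincreasing and takes values in $[0,w(1)]$. Consequently, the numbers
$$\delta_k:=\frac1{2q|V|}\sum_{(x,y)}\Delta_{xy}[b_k(x)]$$
satisfy $0\le\delta_0\le\dots\le\delta_K\le w(1)$.

On a box $P$ inside a dyadic cube of side $2^k$, the measure $b_k=b_k(x)$ does not depend on $x$. Let $a_k(P)$ be $\mathcal A_T(\mu_P)$ for $F^*$ conditioned on $\Pi_{b_k}$. For $j\le k$, let $a_{k,j}$ be the average of $a_k(Q)$ over dyadic cubes $Q$ of side $2^j$. By Eq. (11), $a_{k,0}=0$.

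*Step 2: halving a box.* Let $1\le j\le k$. Halve a dyadic cube $Q$ of side $2^j$ successively in directions $1,\dots,q$. At step $i$, each current box $P$ splits into $P_0$ and $P_1=P_0+2^{j-1}e_i$.

For neighbors $x,y$, the chain rule gives
$$U^*(x|S)+\Delta_{yx}(S)=U^*(y|S)+\Delta_{xy}(S).$$
Sum this identity along the straight path from $x\in P_0$ to $x+2^{j-1}e_i$. Then replace $S$ by $(S,\Pi_{b_k})$ and average over $x$ and $\Pi_{b_k}$. This verifies the hypothesis of Lemma 1 for $\mu_{P_0},\mu_{P_1}$, where $D_0$ and $D_1$ are the averaged sums of the $\Delta$ terms on the two sides.

Each edge lies on at most $2^{j-1}$ of these paths. Thus each ordered pair has weight at most $2^{j-1}/|P_0|=2^j/|P|$ in $D_0+D_1$. Since $|P_0|\ge2^{-q}|Q|$, we may take $\xi=2^qT\mu_Q$, and then $b_k+\xi\le b_{j-1}(x)$ for $x\in P$. Eq. (13) yields
$$a_k(P)-\frac{a_k(P_0)+a_k(P_1)}2\le\frac{\ln2}2\,\frac{2^j}{|P|}\sum_{(x,y)}\big(\Delta_{xy}[b_k(x)]-\Delta_{xy}[b_{j-1}(x)]\big),$$
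where the sum runs over ordered neighbors in $P$ in direction $i$.

Multiply by $|P|/|V|$ and sum over all boxes and directions. The summand is nonnegative for every ordered pair of neighbors in $V$, so we may include the omitted pairs. We obtain
$$a_{k,j}-a_{k,j-1}\le q\ln2\cdot2^j(\delta_k-\delta_{j-1}).$$

*Step 3: summing over scales.* Put $l=k-j$. Since $\sum_{k=l+1}^K(\delta_k-\delta_{k-l-1})\le(l+1)w(1)$,
$$\sum_{k=1}^K2^{-k}a_{k,k}\le q\ln2\sum_{l\ge0}2^{-l}(l+1)\,w(1)=4q\ln2\cdot w(1).\tag{14}$$

*Step 4: bounding the areas below.* By Eq. (7) and $H_n\ge\ln n+1/2$, every learning curve satisfies
$$\mathcal A_T\ge(H_{2^q}-1/2)\,u_{2^q}\ge q\ln2\cdot u_{2^q}.$$
Thus $a_{k,k}\ge q\ln2\cdot\mathbb E\,U^*(X|S_k)$. Here $X$ is uniform on $V$, and $S_k$ consists of $\Pi_{b_k(X)}$ and $2^q$ independent uniform points of $Q_k(X)$.

Fix $k\ge9$ and set $R_k=\sqrt q\,2^{k-8}$. Given $X$, the expected multiplicity of any site in $S_k$ is at most
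$$2^{2q+1}\sum_{j>k}2^{-jq}+2^{q-kq}\le5\cdot2^{q-kq}.$$
The unit cubes centered at lattice points within distance $R_k$ of $X$ lie in an $\ell_1$ ball of radius $\frac54q2^{k-8}$. An $\ell_1$ ball of radius $s$ has volume $(2s)^q/q!$, so there are at most $(7\cdot2^{k-8})^q$ such points. Hence $S_k$ meets them with probability at most $5(14/256)^q<0.28$.

Also, $\mathbb E|S_k|\le K2^{2q+1}$, so $\Pr(|S_k|\ge N)\le1/8$. With probability at least $1/2$ neither event occurs, and then $U^*(X|S_k)\ge v_N(R_k)$. Substituting into Eq. (14) gives
$$\sum_{i=1}^{K-8}2^{-i}v_N(\sqrt q\,2^i)\le2^{11}w(1).$$
The lemma follows because $v_N$ is nondecreasing and $\int_{2^{i-1}}^{2^i}t^{-2}dt=2^{-i}$. ∎

*Proof of Theorem 4(a).* If $N=\infty$, apply Lemma 3 with $q=d$ and let $K\to\infty$.

If $2^{20}\le N<\infty$, take $q=\min\{d,\lfloor\frac1{10}\log_2N\rfloor\}$ and $K=\lfloor2\sqrt N\rfloor$. Then
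$$K4^{q+2}\le32N^{0.7}\le N,\qquad K-8\ge\sqrt N,\qquad4\sqrt q\ge\kappa.$$
Apply Lemma 3 at radius $4r$, and use $w(4r)\le4w(r)$.

If $N<2^{20}$, Eq. (3) gives $v_N(\kappa rt)\le2\kappa t\,w(r)$ for $t\ge1$. The integral is then at most $2\kappa\sqrt N\ln2\cdot w(r)\le2^{13}w(r)$. ∎

### D.2 Construction

Let $\pi$ be a $\sigma$-finite measure on an auxiliary space, and let $(E_x)$ be a jointly measurable family of subsets. We first realize
$$U(x|S)=\pi\Big(E_x\setminus\bigcup_{z\in S}E_z\Big)\qquad(S\ne\emptyset).\tag{15}$$
Write $d\pi=g\,d\pi_0$, with $\pi_0$ a probability measure and $g$ finite. Let $W=(\Theta,\Xi)$, where $\Theta\sim\pi_0$ and, given $\Theta$, the variable $\Xi$ is geometric with entropy $g(\Theta)$. The label at $x$ is $(\Theta,\Xi)$ if $\Theta\in E_x$, and $(\Theta,*)$ otherwise. Any training label reveals $\Theta$. The test label then supplies $g(\Theta)$ nats if it is the first to reveal $\Xi$, and nothing otherwise. This proves Eq. (15).

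Define
$$\psi(a):=\int_{(0,\infty)}\min\{1,a/s\}\,dv(s)=\int_1^\infty v(at)\frac{dt}{t^2},$$
where the equality follows from Tonelli's theorem. The function $\psi$ is nondecreasing and concave, with $\psi(0)=0$.

*Case $d\le\log_2N$.* Let $\omega_s$ be the volume of a ball of diameter $s$. On $\mathbb R^d\times(0,\infty)$, take
$$\pi(dc,ds)=\frac{dc\,dv(s)}{\omega_s},\qquad E_x=\{(c,s):|c-x|<s/2\}.$$
For $s\le\rho(x,S)$, the ball of diameter $s$ around $x$ is disjoint from those around the points of $S$. Hence $U(x|S)\ge v(\rho(x,S))$.

Translating a ball by a distance $\rho$ uncovers a volume of at most $\rho$ times the area of its shadow. With $\theta$ uniform on the unit sphere, that area is $\frac12\cdot\frac{2d\omega_s}s\,\mathbb E|\theta_1|\le\sqrt d\,\omega_s/s$. Keeping only the nearest point of $S$ therefore gives $U(x|S)\le\psi(\sqrt d\,\rho(x,S))$.

*Case $d>\log_2N$.* Put $q=\lceil\log_2(2N)\rceil\le3\kappa^2$. Let $A$ be a $q\times d$ matrix with independent $\mathcal N(0,1/q)$ entries, and include $A$ in the auxiliary space. Apply the preceding construction in $\mathbb R^q$ to the inputs $4Ax$, with profile $2v$.

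The Chernoff bound for a chi-squared variable gives, for $x\ne z$,
$$\Pr\big(|4A(x-z)|<|x-z|\big)\le(e/16)^{q/2}\le\frac1{2N}.$$
With probability at least $1/2$, no distance from $x$ to a point of $S$ decreases. Hence $U(x|S)\ge v(\rho)$, where $\rho=\rho(x,S)$. For the nearest point $z\in S$, Jensen's inequality and the concavity of $\psi$ give
$$U(x|S)\le2\,\mathbb E\,\psi\big(4\sqrt q\,|A(x-z)|\big)\le2\psi(4\sqrt3\,\kappa\rho)\le14\,\psi(\kappa\rho).$$
This proves Theorem 4(b). ∎
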